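# Local Exp-Concavity of Proper Composite Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In prediction with expert advice one would like to obtain the regret of the Aggregating Algorithm by simply averaging the experts' predictions through a link function. For binary proper losses, a link of Kamalaruban, Williamson and Zhang (2015) achieves this in a strong sense: its exp-concavity equals the mixability of the loss at every point. We show that this link has no multi-class analogue, and we determine exactly what is lost. We first prove that the minimax regret of weighted averaging over $N$ experts is exactly $(\ln N)/\alpha$, where $\alpha$ is the exp-concavity constant. We then consider smooth losses whose local mixability varies by a factor of at most $\kappa$. With $n\ge3$ classes, the best link loses a factor of exactly $\kappa$ in the worst case, so no link can guarantee more than the global mixability constant. On arbitrarily small regions the worst-case factor is exactly $\kappa(n-1)/(\kappa+n-2)$. The geometric link of the same authors attains both values.

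## 1. Introduction

Against $N$ experts, the Aggregating Algorithm has regret at most $(\ln N)/\beta$ for a $\beta$-mixable loss (Vovk, 1998). The simpler Weighted Average Algorithm has regret at most $(\ln N)/\alpha$ for an $\alpha$-exp-concave loss (Kivinen and Warmuth, 1999). Only $\alpha$ depends on how predictions are parameterized, so a link function might raise it to $\beta$.

Kamalaruban et al. (2015) gave two links that do this for binary proper losses. Their *geometric link*, which follows van Erven (2012), is built for one learning rate. Their *calculus link* involves no learning rate, and its proof gives more than they state: it makes exp-concavity equal to mixability at each prediction separately. One link therefore serves every interval in which the advice might lie. This property would be valuable with many classes, where local and global mixability can be far apart. For example, the $n$-class square loss has mixability constant $1$, but its local constant at the uniform distribution is $n/2$.

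In this paper we ask how much of the property survives for $n\ge3$. We call the largest ratio of local mixability to local exp-concavity the *price* of a link. Theorem 1 shows that the price is paid in actual regret, whatever rule is used to update the weights. Our main result, Theorem 4, shows that if local mixability ranges over $[1,\kappa]$, then the worst-case price of the best link is $1$ for two classes and $\kappa$ for three or more. Theorem 6 gives the sharp value on small regions, and Proposition 7 shows that even the square loss has price greater than $1$. The lower bounds allow every continuous injective link, with no requirement that its range be convex.

Mixability has been characterized by van Erven et al. (2012), Mhammedi and Williamson (2018), and Cabrera Pacheco and Williamson (2023). Reid et al. (2012) and Kamalaruban et al. (2015) give tests for convexity and exp-concavity under a given link, and Neyman and Roughgarden (2021) study averaging through the canonical link. These works do not bound what the best link can achieve, beyond the inequality $\alpha\le\beta$. The regret lower bounds of Vovk (1998) and Haussler et al. (1998) concern unrestricted learners, so they do not distinguish between links. Our proof of Theorem 1 adapts the horse-race argument of portfolio selection (see Ordentlich and Cover, 1998). Our hard losses use nested oscillations, or *laminates*, a device from the calculus of variations (Tartar, 1979; Conti et al., 2005).

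Section 2 fixes the definitions. Section 3 states the results and describes the construction, and Section 4 concludes. Appendix A contains the proofs, and Appendix B treats the square loss.

## 2. Preliminaries and Background

### 2.1 Notation

Let $m=n-1$, and let $\Delta^\circ$ be the set of strictly positive probability vectors on $[n]=\{1,\dots,n\}$. We identify $p\in\Delta^\circ$ with $\tilde p=(p_1,\dots,p_m)^\top$. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$, and $e_n=0$. Put
$$g_i=\tilde p-e_i,\qquad C=\sum_{i=1}^n p_i\,g_ig_i^\top=\operatorname{diag}(\tilde p)-\tilde p\tilde p^\top .$$
Then $\sum_ip_ig_i=0$ and $g_i^\top C^{-1}g_i=(1-p_i)/p_i$.

We write $\mathsf D$ for the Jacobian, $\mathsf H$ for the Hessian and $\succeq$ for the semi-definite order. We identify symmetric matrices with bilinear forms. A map is $C^{1,1}$ if its derivative is locally Lipschitz. The arrow $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$.

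### 2.2 Proper Losses

A loss $\ell:\Delta^\circ\to\mathbb R^n_+$ is *proper* if $q\mapsto p^\top\ell(q)$ is minimized at $q=p$. We call a proper loss *smooth* if its Bayes risk $\underline L(\tilde p)=p^\top\ell(p)$ is $C^\infty$ with negative definite Hessian. A smooth loss is strictly proper, so $\ell(p)\le\ell(q)$ componentwise only when $p=q$.

We use the canonical link $\theta=-\nabla\underline L(\tilde p)$ as a coordinate system. If $f$ is the convex conjugate of $-\underline L$, then
$$\ell_i=f(\theta)-e_i^\top\theta,\qquad \nabla f=\tilde p,\qquad \nabla_\theta\ell_i=g_i,\qquad G:=\mathsf Hf=(-\mathsf H\underline L)^{-1}.$$
The log loss has $f=f_0:=\ln(1+\sum_ke^{\theta_k})$ and $G=C$. The *local mixability* of $\ell$ is
$$\beta(p)=\max\{b: G\succeq bC\text{ at }p\}.$$
Its infimum is the mixability constant (van Erven et al., 2012). Let $\mathcal L_\kappa$ be the class of smooth losses with $1\le\beta(p)\le\kappa$ for all $p$. The lower limit is only a choice of scale.

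### 2.3 Composite Losses

A *link* on an open set $U\subseteq\Delta^\circ$ is a continuous injection $\psi:U\to\mathbb R^m$. Its range is open, by invariance of domain. The composite loss is $\ell^\psi=\ell\circ\psi^{-1}$, and the link is *convexifying* if each $\ell_i^\psi$ is locally convex. The *local exp-concavity* is
$$\alpha(p)=\sup\{a>0:\ \text{each }e^{-a\ell_i^\psi}\text{ is concave near }\psi(p)\},$$
with $\sup\emptyset=0$. If $W\subseteq U$ is open and $\psi(W)$ is convex, the exp-concavity constant of $\ell^\psi$ on $\psi(W)$ is $\inf_W\alpha$.

The *price* of a link, and the worst-case price of the best link, are
$$\Pi(\ell,\psi)=\sup_{p\in U}\frac{\beta(p)}{\alpha(p)},\qquad \Pi_\kappa(U)=\sup_{\ell\in\mathcal L_\kappa}\ \inf_{\psi\text{ on }U}\Pi(\ell,\psi).$$
The link is chosen with full knowledge of the loss. A link that is not convexifying has infinite price.

### 2.4 Game of Prediction with Expert Advice

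Let $\mathcal V$ be a convex prediction space and $\ell(y,v)$ a real-valued loss. In trial $t$ the experts announce $v_t^1,\dots,v_t^N\in\mathcal V$, the learner predicts $v_t$, and an outcome $y_t$ is revealed. The regret is the learner's cumulative loss minus that of the best expert.

An *averaging strategy* chooses a probability vector $w_t$ as an arbitrary function of the earlier trials and predicts $v_t=\sum_jw_t^jv_t^j$. The Weighted Average Algorithm is the case of exponential weights. Worst-case regret is the supremum over all horizons and all sequences of advice and outcomes.

## 3. Local Exp-Concavity of Proper Composite Losses

### 3.1 Regret of weighted averaging

The exp-concavity constant determines the regret of averaging exactly.

**Theorem 1.** *Let $\ell(y,\cdot)$ be continuous on $\mathcal V$ for every $y$, and let $\alpha\in[0,\infty]$ be the supremum of the rates at which $\ell$ is exp-concave. For every $N\ge2$, the smallest worst-case regret of an averaging strategy is $(\ln N)/\alpha$.*

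Thus an upper bound on $\alpha(p)$ is a regret lower bound for averaging through $\psi$, even when all the advice is close to $p$.

### 3.2 Geometric and calculus links

Regard $\psi$ as a function of $\theta$. For any $C^{1,1}$ map $\psi$ with invertible Jacobian, define almost everywhere
$$\Gamma(u,w)=(\mathsf D\psi)^{-1}\partial_u\partial_w\psi,\qquad B_i(u,w)=G(u,w)-g_i^\top\Gamma(u,w).$$
Writing $\Gamma^k$ for the $k$th component of $\Gamma$, we have
$$\sum_{i=1}^np_iB_i=G,\qquad \Gamma^k=B_k-B_n. \tag{1}$$
For a link, the chain rule gives $B_i=\mathsf D\psi^\top\,\mathsf H\ell_i^\psi\,\mathsf D\psi$. The test of Kamalaruban et al. (2015) for $a$-exp-concavity therefore reads $B_i\succeq a\,g_ig_i^\top$. The regularity needed to use these matrices is automatic.

**Lemma 2.** *A convexifying link of a smooth loss is $C^{1,1}$ with invertible Jacobian, and $B_i\succeq\alpha\,g_ig_i^\top$ almost everywhere.*

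The two known links give the following guarantees. Part (a) is implicit in Kamalaruban et al. (2015).

**Proposition 3.** *Let $\ell$ be smooth.*

*(a) For $n=2$, the calculus link, given by $d\psi/d\tilde p=-\tilde p(1-\tilde p)\underline L''(\tilde p)$, has $\alpha(p)=\beta(p)$ for all $p$.*

*(b) For $b>0$ and $d\in(0,\infty)^n$, the geometric link $\psi_k=e^{-b\ell_k}/d_k-e^{-b\ell_n}/d_n$ satisfies*
$$\alpha(p)\ge b+(\beta(p)-b)\min_i\frac{\pi_i(p)}{1-p_i},\qquad \pi_i=\frac{p_id_ie^{b\ell_i}}{\sum_jp_jd_je^{b\ell_j}},$$
*on every open set on which $\beta\ge b$.*

### 3.3 Lower bounds

For $\ell\in\mathcal L_\kappa$, the geometric link with $b=1$ has $\alpha\ge1$ everywhere. Our main result is that no link can guarantee more, even at points where the loss is nearly $\kappa$-mixable.

**Theorem 4.** *Let $n\ge3$, $\kappa>1$ and $\varepsilon>0$. There is a loss $\ell\in\mathcal L_\kappa$, equal to a multiple of the log loss outside a compact subset of $\Delta^\circ$, such that every convexifying link on $\Delta^\circ$ has a point $p$ with*
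$$\beta(p)\ge\kappa-\varepsilon\qquad\text{and}\qquad\alpha(p)\le1+\varepsilon .$$
*Consequently $\Pi_\kappa(\Delta^\circ)=\kappa$ for every $n\ge3$, whereas $\Pi_\kappa(\Delta^\circ)=1$ for $n=2$.*

**Corollary 5.** *Let $n\ge3$ and $1<\kappa'<\kappa$. Some $\ell\in\mathcal L_\kappa$ has the following property. For every link $\psi$ on $\Delta^\circ$ there are $b>0$ and an open set $W$, with $\psi(W)$ convex, such that for all $N\ge2$ and advice in $W$:*

- *the Aggregating Algorithm has regret at most $(\ln N)/b$;*
- *every strategy that averages through $\psi$ has worst-case regret at least $\kappa'(\ln N)/b$.*

The proof of Theorem 4 uses a long range of log-odds. On a small region the geometric link does better if its direction $d$ is tuned, and this improvement is again the best possible. For $p^*\in\Delta^\circ$ put
$$\sigma=\begin{cases}n-1&\text{if $n$ is even and $p^*$ is uniform},\\[2pt] \big(n-2+\sqrt{\max_ip_i^*}\big)^2/(n-1)&\text{otherwise.}\end{cases}$$

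**Theorem 6.** *For $n\ge3$, $\kappa>1$ and every $p^*\in\Delta^\circ$,*
$$\frac{\kappa\,\sigma}{\kappa+n-2}\ \le\ \inf_{U\ni p^*}\Pi_\kappa(U)\ \le\ \frac{\kappa\,(n-1)}{\kappa+n-2}.$$

We always have $\sigma>n-3$, and $\sigma\to n-1$ as $p^*$ approaches a vertex. So the right-hand side is the exact supremum over $p^*$ for every $n\ge3$, and it is the exact value at the centre of the simplex for even $n$. It tends to $n-1$ as $\kappa\to\infty$ and to $\kappa$ as $n\to\infty$.

The binary result also fails for a standard loss.

**Proposition 7.** *For the square loss with $n\ge3$, the infimum of the price over all links on $\Delta^\circ$ is strictly greater than $1$.*

### 3.4 Construction of the losses

By (1), a link divides the curvature $G$ among the $n$ outcomes. We perturb the log loss so that $G$ drops in thin layers, nested at very different scales. On average, a Hessian can change across a layer only in its normal component. Certain combinations of the entries of $B_i$ must therefore have the same average in the innermost layers, where little curvature is available, as in the rest of the region.

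In this subsection and in the proofs of the lower bounds, $p$, $g_i$ and $C$ are evaluated at $\tilde p=\nabla f_0(\theta)$ unless they carry an index $\lambda$. The construction uses:

- a number $b\in(0,1)$, an open set $U\subseteq\Delta^\circ$, and a bounded open convex set $\Omega\subset\mathbb R^m$ with $\nabla f_0(\overline\Omega)\subset U$;
- smooth functions $s_1,\dots,s_K$ on $\mathbb R^m$ with nonvanishing gradients $z_j$, such that $Z:=\sum_jz_jz_j^\top\prec(1-b)C$ on $\overline\Omega$;
- a number $\eta\in(0,1/K)$.

Choose a smooth $1$-periodic function $h$ with $-\eta^2\le h''\le1$ and $h''=1$ on some interval. For $h''$ one can take a narrow bump minus its mean, rescaled. Choose a smooth cutoff $\zeta:\mathbb R^m\to[0,1]$ that equals $1$ on $\Omega$ and has compact support in the open set where $Z\prec(1-b)C$ and $\nabla f_0\in U$. Define
$$f_\lambda=f_0-\zeta\sum_{j=1}^K\lambda^{-2j}h(\lambda^js_j),\qquad \ell_i^\lambda(p)=f_\lambda(\theta)-e_i^\top\theta\quad\text{where }\nabla f_\lambda(\theta)=\tilde p .$$

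**Lemma 8.** *For large $\lambda$, the loss $\ell^\lambda$ is smooth, satisfies $b\le\beta\le1+\eta$, and equals the log loss outside a compact subset of $U$.*

*Let $c>0$. Suppose that for arbitrarily large $\lambda$ the loss $\ell^\lambda$ has a convexifying link on $U$ with $\alpha\ge c$ wherever $\beta\ge1-\eta$. Then there is a $C^{1,1}$ map $\psi$ on $\Omega$ with invertible Jacobian whose matrices $B_i$, formed with the log loss, satisfy the following almost everywhere.*

*(i) $B_i\succeq c(1-K\eta)\,g_ig_i^\top$.*

*(ii) There are $B_i^*\succeq0$ with $\sum_ip_iB_i^*=C-Z$ and $B_i-B_i^*\in\operatorname{span}\{z_jz_j^\top:j\in[K]\}$.*

Theorem 6 follows from (i) and (ii) by linear algebra. For Theorem 4 two families of layers suffice, but we also need the nonlinear compatibility condition that $\Gamma$ satisfies because it comes from a map $\psi$.

## 4. Conclusions

For two classes, one link lets weighted averaging use the local mixability of the loss everywhere. For three or more classes this is impossible, and the geometric link is minimax optimal both on the whole simplex and on small regions. A learner who wants the local guarantee for every loss must change the link with the region, or use a substitution function that depends on the learning rate.

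Two values remain undetermined: the exact price for the square loss, and the exact constant in Theorem 6 at points where its two bounds differ.

## Appendix A. Proofs

**Proof (Theorem 1).** The upper bound is that of Kivinen and Warmuth (1999). For the lower bound, fix $a>\alpha$ and an outcome $y$ for which $\varphi=e^{-a\ell(y,\cdot)}$ is not concave.

On some segment, $\varphi$ lies strictly below its chord at an interior point. Lowering one end of the chord slightly gives a non-constant affine function $A$ with $A\le\varphi$ at both ends and $A>\varphi$ at that point. Let $v_0,v_1$ be the ends of a component of $\{\varphi<A\}$. Then $\varphi\le A$ on $[v_0,v_1]$, with equality at the ends, and $\varphi(v_0)\ne\varphi(v_1)$. Rescale $\varphi$ so that $\varphi(v_0)+\varphi(v_1)=2$.

Let every outcome be $y$, and let all advice lie in $\{v_0,v_1\}$. Any averaging strategy then satisfies $\varphi(v_t)\le\sum_jw_t^j\varphi(v_t^j)$. Put
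$$X=\prod_{t\le T}\varphi(v_t),\qquad X_j=\prod_{t\le T}\varphi(v_t^j),\qquad \bar X=\frac1N\sum_jX_j .$$
Under $P_0$ let all advice be independent and uniform. Since $w_t$ depends only on earlier trials, $\mathbb E_0X\le1$. Under $P_j$ let expert $j$ instead announce $v$ with probability $\varphi(v)/2$. On the first $T$ trials, $P_j$ has density $X_j$ and $\bar P=\frac1N\sum_jP_j$ has density $\bar X$ with respect to $P_0$. Now
$$a\cdot\text{regret}=\ln\frac{\max_jX_j}{\bar X}+\ln\frac{\bar X}{X}.$$
By Jensen's inequality, the second term has $\bar P$-expectation at least $-\ln\mathbb E_0X\ge0$. The first term lies in $[0,\ln N]$. Since $\mathbb E_0[\varphi\ln\varphi]>0>\mathbb E_0[\ln\varphi]$, the law of large numbers gives $X_k/X_j\to0$ almost surely under $P_j$ for $k\ne j$. So the expectation of the first term tends to $\ln N$. The worst-case regret is therefore at least $(\ln N)/a$, and we let $a\downarrow\alpha$. ∎

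**Proof (Lemma 2).** Write $F_i=\ell_i^\psi$. On a small ball the $F_i$ are convex and Lipschitz. Hence the map $\Theta$ that sends $v$ to its canonical coordinates, $\Theta_k=F_n-F_k$, is Lipschitz there. For $v,v'$ in the ball and $p=\psi^{-1}(v)$,
$$\sum_ip_i\big(F_i(v')-F_i(v)\big)=f(\Theta(v'))-f(\Theta(v))-\tilde p^\top\big(\Theta(v')-\Theta(v)\big)\in\big[0,\,L|v'-v|^2\big]$$
for a constant $L$. Any subgradients $\xi_i\in\partial F_i(v)$ therefore satisfy $\sum_ip_i\xi_i=0$, and so
$$0\le F_i(v')-F_i(v)-\xi_i^\top(v'-v)\le L|v'-v|^2/p_i .$$
Thus each $F_i$ is $C^{1,1}$, and so is $\Theta$.

Suppose $\mathsf D\Theta(v)u=0$. Then $\mathsf DF_i(v)u=g_i^\top\mathsf D\Theta(v)u=0$, and convexity gives $F(v+tu)\ge F(v)$ for small $t$. Strict properness forces $u=0$. By the inverse function theorem, $\psi=\Theta^{-1}$ is $C^{1,1}$ with invertible Jacobian. Finally, $\mathsf HF_i\succeq\alpha\nabla F_i\nabla F_i^\top$ wherever the Hessian exists. Pulling this back by the locally bi-Lipschitz map $\psi$ gives the claim. ∎

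Summing the inequalities of Lemma 2 with weights $p_i$ gives $\alpha\le\beta$ almost everywhere, so every price is at least $1$.

**Proof (Proposition 3).** (a) Here $d\psi/d\theta=p_1p_2$, so $\Gamma=(p_2-p_1)G/(p_1p_2)$. Since $\beta=G/(p_1p_2)$, we get $B_1=\beta p_2^2=\beta g_1^2$ and $B_2=\beta p_1^2=\beta g_2^2$.

(b) Let $x_i=e^{-b\ell_i}/d_i$. If $\psi(p)=\psi(q)$, then $x(p)-x(q)$ has equal components. So $\ell(p)$ and $\ell(q)$ are comparable, and $p=q$. If $\mathsf D\psi\,u=0$, then $x_ig_i^\top u$ does not depend on $i$, and $\sum_ip_ig_i=0$ forces $u=0$. Thus $\psi$ is a diffeomorphism onto its range.

As functions of $v=\psi$, the $x_i$ differ by linear functions, so they have the same Hessian. This says that $x_i(B_i-b\,g_ig_i^\top)$ does not depend on $i$. With (1) we obtain
$$B_i=b\,g_ig_i^\top+\frac{\pi_i}{p_i}(G-bC).$$
Where $\beta\ge b$, we have $G-bC\succeq(\beta-b)C\succeq(\beta-b)\frac{p_i}{1-p_i}g_ig_i^\top$. The claim follows by continuity. ∎

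The next lemma lets us take limits of links.

**Lemma 9.** *Let $\psi_\lambda$ be a sequence of $C^{1,1}$ maps with invertible Jacobians on a bounded open convex set, with $\Gamma_\lambda$ uniformly bounded. After composing with invertible affine maps and passing to a subsequence, there is a $C^{1,1}$ map $\psi$ such that $(\mathsf D\psi_\lambda)^{\pm1}\to(\mathsf D\psi)^{\pm1}$ uniformly and the second derivatives converge weak-$*$. In particular, $\Gamma_\lambda\rightharpoonup\Gamma$.*

**Proof.** An affine change of the range does not affect $\Gamma_\lambda$, so we may assume that $\psi_\lambda=0$ and $\mathsf D\psi_\lambda=I$ at a fixed point. We have
$$\partial_u\mathsf D\psi_\lambda=\mathsf D\psi_\lambda\,\Gamma_\lambda(u,\cdot),\qquad \partial_u(\mathsf D\psi_\lambda)^{-1}=-\Gamma_\lambda(u,\cdot)(\mathsf D\psi_\lambda)^{-1}.$$
So the functions $\ln\|(\mathsf D\psi_\lambda)^{\pm1}\|$ are uniformly Lipschitz. The Jacobians, their inverses and the second derivatives are therefore uniformly bounded. Apply the Arzelà–Ascoli and Banach–Alaoglu theorems. ∎

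**Proof (Lemma 8).** Write $h_j=h''(\lambda^js_j)$. Uniformly on the support of $\zeta$,
$$\nabla f_\lambda=\nabla f_0+O(1/\lambda),\qquad G_\lambda=C-\zeta\sum_jh_jz_jz_j^\top+O(1/\lambda). \tag{2}$$
Let $C_\lambda$ denote $C$ evaluated at $\nabla f_\lambda$. For large $\lambda$, (2) gives $bC_\lambda\preceq G_\lambda\preceq(1+\eta)C_\lambda$ everywhere.

In particular $f_\lambda$ is strictly convex. Since $f_\lambda-f_0$ is bounded, the two conjugates have the same domain. Hence $\nabla f_\lambda$ is a diffeomorphism from $\mathbb R^m$ onto $\Delta^\circ$ (Rockafellar, 1970, Theorem 26.5). It agrees with $\nabla f_0$ off the support of $\zeta$, so both maps send that support onto the same compact subset of $U$. The log loss is bounded away from zero there, so $\ell^\lambda\ge0$ for large $\lambda$. This proves the first assertion.

Now let $\psi_\lambda$ be the assumed links, viewed as functions of $\theta\in\Omega$. By Lemma 2 and (1), $0\preceq B_i^\lambda\preceq G_\lambda/p_i^\lambda$, so $\Gamma_\lambda$ is uniformly bounded. Take the limit $\psi$ given by Lemma 9. Each $B_i^\lambda$ is a linear combination, with uniformly convergent coefficients, of the Hessians of $f_\lambda$ and of the components of $\psi_\lambda$. Hence $B_i^\lambda\rightharpoonup B_i$. We pass to further subsequences as needed.

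*Part (ii).* Let $\rho\ge0$ be smooth and $1$-periodic, with mean $1$ and support in $\{h''=1\}$. Let $\Phi$ be a periodic antiderivative of $\rho-1$. Put $R_0=1$ and $R_j=R_{j-1}\,\rho(\lambda^js_j)$. These weights are bounded uniformly in $\lambda$, and $\nabla R_{j-1}=O(\lambda^{j-1})$. For $\chi\in C_c^\infty(\Omega)$, the function $\phi=\lambda^{-j}\chi R_{j-1}\Phi(\lambda^js_j)$ therefore satisfies
$$\nabla\phi=\chi\,(R_j-R_{j-1})\,z_j+O(1/\lambda). \tag{3}$$
Since $\int\nabla\phi=0$ and $z_j\neq0$, we get $R_j-R_{j-1}\rightharpoonup0$, and thus $R_K\rightharpoonup1$.

Let $y_\lambda$ be $f_\lambda$ or a component of $\psi_\lambda$, and let $Y$ be the weak-$*$ limit of $(R_j-R_{j-1})\mathsf Hy_\lambda$. Integration by parts gives
$$\int\big(\partial_\mu\phi\;\partial_\nu\partial_ly_\lambda-\partial_\nu\phi\;\partial_\mu\partial_ly_\lambda\big)=0 .$$
By (3), in the limit $(z_j)_\mu Y_{\nu l}=(z_j)_\nu Y_{\mu l}$ almost everywhere. Every column of the symmetric matrix $Y$ is thus parallel to $z_j$, so $Y$ is a multiple of $z_jz_j^\top$. The same then holds for the limit of $(R_j-R_{j-1})B_i^\lambda$.

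Let $B_i^*\succeq0$ be the limit of $R_KB_i^\lambda$. Summing over $j$ shows that $B_i^*-B_i$ lies in the stated span. Where $R_K\ne0$, all the $h_j$ equal $1$. So by (1) and (2),
$$\sum_ip_i^\lambda R_KB_i^\lambda=R_K(C-Z)+O(1/\lambda)\rightharpoonup C-Z .$$

*Part (i).* Applying $\int\nabla\phi=0$ to $\phi=\lambda^{-j}\chi\,h'(\lambda^js_j)$ shows that $h_j\rightharpoonup0$. Let $E_\lambda\subseteq\Omega$ be the set where $h_j\le\eta$ for all $j$. For large $\lambda$, (2) gives $\beta\ge1-\eta$ on $E_\lambda$, and so $\alpha\ge c$ there. Since $h_j+\eta^2\ge0$, throughout $\Omega$ we have
$$\alpha\ \ge\ c\,\mathbf 1_{E_\lambda}\ \ge\ c\Big(1-\frac1\eta\sum_j(h_j+\eta^2)\Big)\ \rightharpoonup\ c(1-K\eta).$$
Passing to the limit in the inequality of Lemma 2 proves (i). ∎

**Proof (Theorem 4).** We may assume $\varepsilon<\kappa-1$. For small $\eta>0$ set
$$b=\frac{1+\eta}\kappa,\qquad c=(1+\varepsilon)b,\qquad c_1=(1-2\eta)c .$$
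Choose $\eta$ so that $b<c_1<1$ and $(1-\eta)/b\ge\kappa-\varepsilon$. Fix $b_1\in(b,c_1)$ and put $\delta=c_1-b_1$.

*The layers.* Take $U=\Delta^\circ$ and
$$\Omega=(-3M,-2M)\times(-M-1,-M)^{m-1},\qquad s_{1,2}=\sqrt{2(1-b_1)}\,\big(e^{\theta_1/2}\pm e^{\theta_2/2}\big).$$
This is where $n\ge3$ is used. Below, $o(1)$ refers to $M\to\infty$ and is uniform over $\Omega$ and over the map $\psi$.

Put $q_k=e^{\theta_k}$ and $r=q_1/q_2$. On $\overline\Omega$ we have $p_k=p_nq_k$, $p_n=1-o(1)$, and $q_1/q_l=o(1)$ for $2\le l\le m$. Also
$$p_n\operatorname{diag}(\tilde p)\preceq C\preceq\operatorname{diag}(\tilde p),\qquad Z=(1-b_1)\operatorname{diag}(q_1,q_2,0,\dots,0).$$
So $Z\prec(1-b)C$ for large $M$. We show that for large $M$ no map $\psi$ satisfies (i) and (ii) of Lemma 8. Suppose one does.

*Pointwise bounds.* From $0\preceq B_i\preceq C/p_i$ and (1),
$$|(B_n)_{\mu\nu}|\le\sqrt{q_\mu q_\nu},\qquad |\Gamma^k_{\mu\nu}|\le2\sqrt{q_\mu q_\nu}/q_k . \tag{4}$$
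Define the bounded functions
$$x=\Gamma^1_{11}=(B_1)_{11}+o(1),\qquad y=r\,\Gamma^1_{22}=r(B_1)_{22}+o(1).$$
By (i), $x\ge c_1-o(1)$ and $(B_2)_{22}\ge c_1-o(1)$. Since $p_1(B_1)_{22}+p_2(B_2)_{22}\le p_2$, it follows that $y\le1-c_1+o(1)$.

The functional $B\mapsto B_{11}-rB_{22}$ vanishes on $z_1z_1^\top$ and $z_2z_2^\top$. So (ii) gives
$$x-y\le(B_1^*)_{11}+o(1)\le(C-Z)_{11}/p_1+o(1)=b_1+o(1).$$
Combining these inequalities, $y\ge\delta-o(1)$ and $1-x\ge\delta-o(1)$. Therefore
$$y(1-x)\ge\delta^2-o(1)\quad\text{almost everywhere in }\Omega. \tag{5}$$

*Compatibility.* The matrices $\Gamma_\mu=(\mathsf D\psi)^{-1}\partial_\mu\mathsf D\psi$ satisfy $\partial_1\Gamma_2-\partial_2\Gamma_1=\Gamma_2\Gamma_1-\Gamma_1\Gamma_2$. For smooth $\psi$ this follows by differentiation. For $C^{1,1}$ maps it holds in the sense of distributions, by mollification. Its $(1,2)$ entry is
$$\partial_1\Gamma^1_{22}-\partial_2\Gamma^1_{12}=(\Gamma^1_{12})^2-\Gamma^1_{11}\Gamma^1_{22}+\sum_{l=2}^m\big(\Gamma^1_{2l}\Gamma^l_{12}-\Gamma^1_{1l}\Gamma^l_{22}\big).$$
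Multiply by $r$. By (4), the $l$th term of the sum becomes $O(\sqrt{q_1/q_l})=o(1)$, and $t:=r\Gamma^1_{12}=O(\sqrt r)=o(1)$. Using $\partial_1r=r$, $\partial_2r=-r$ and (5), we find
$$\partial_1y-\partial_2t=y(1-x)+r(\Gamma^1_{12})^2+o(1)\ \ge\ \delta^2-o(1).$$
Test this against a product bump $\chi\ge0$ supported in $\Omega$, with $\int\chi=1$, $\int|\partial_1\chi|=O(1/M)$ and $\int|\partial_2\chi|=O(1)$. The left side gives $\int(t\,\partial_2\chi-y\,\partial_1\chi)=o(1)$. For large $M$ this is a contradiction.

*Conclusion.* Fix such an $M$. By Lemma 8, for all large $\lambda$, every convexifying link of $\ell^\lambda$ has a point with $\beta\ge1-\eta$ and $\alpha<c$. Multiplying a loss by $b$ divides both $\alpha$ and $\beta$ by $b$. So $\ell=b\,\ell^\lambda$ lies in $\mathcal L_\kappa$ and has the stated property. Letting $\varepsilon\to0$ gives $\Pi_\kappa(\Delta^\circ)\ge\kappa$. Proposition 3 gives the reverse inequality and the binary case. ∎

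**Proof (Corollary 5).** By Theorem 4, choose $\ell\in\mathcal L_\kappa$ for which every link has price greater than $\kappa'$. Given $\psi$, choose $p$ and $b$ with $\kappa'\alpha(p)<b<\beta(p)$.

By Proposition 3(b), the geometric link with rate $b$ maps some neighbourhood $W_0$ of $p$ onto a ball on which the composite loss is $b$-exp-concave. Averaging in that ball is a valid substitution function for the Aggregating Algorithm with rate $b$, which gives the first claim. Choose a neighbourhood $W\subseteq W_0$ of $p$ such that $\psi(W)$ is a ball. The exp-concavity constant on this ball is at most $\alpha(p)<b/\kappa'$, so Theorem 1 gives the second claim. ∎

**Proof (Theorem 6).** *Upper bound.* Use Proposition 3(b) with $b=1$ and $d_i=(1-p_i^*)e^{-\ell_i(p^*)}/p_i^*$. Then $\pi_i(p^*)=(1-p_i^*)/m$. The losses in $\mathcal L_\kappa$ are uniformly Lipschitz near $p^*$, because $-\mathsf H\underline L\preceq C^{-1}$. So as $U$ shrinks,
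$$\alpha\ge1+(\beta-1)(1-o(1))/m$$
uniformly over $\mathcal L_\kappa$. The ratio $\beta/(1+(\beta-1)/m)$ increases with $\beta$, and at $\beta=\kappa$ it equals the stated bound.

*Choice of directions.* Let $C_*$ and $g_i^*$ be the values of $C$ and $g_i$ at $p^*$. We construct a set $S\subseteq[n]$, vectors $u_i$ for $i\in S$, and nonzero vectors $w_1,\dots,w_K$ such that
$$u_i^\top C_*u_i=1,\quad \sum_jw_jw_j^\top=C_*,\quad (u_i^\top w_j)^2=\frac{w_j^\top C_*^{-1}w_j}m,\quad \sum_{i\in S}p_i^*(u_i^\top g_i^*)^2\ge\sigma . \tag{6}$$

For general $p^*$, relabel the outcomes so that $p_n^*$ is largest. Let $P=\operatorname{diag}(\tilde p^*)$ and $A=(P^{-1/2}C_*P^{-1/2})^{1/2}$. The eigenvalues of $A$ are $\sqrt{p_n^*}$ and $1$, the latter with multiplicity $m-1$. Take $S=[m]$ and
$$u_i=P^{-1/2}A^{-1}e_i,\qquad w_\tau=2^{-m/2}P^{1/2}A\tau\quad(\tau\in\{\pm1\}^m).$$
The first three conditions follow by substitution. Since $p_i^*g_i^*=-C_*e_i$, the last sum in (6) equals $\sum_iA_{ii}^2\ge(\operatorname{tr}A)^2/m=\sigma$.

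For even $n$ and uniform $p^*$, take $S=[n]$, $u_i=ne_i/\sqrt m$ for $i\le m$, and $u_n=-n\mathbf 1/\sqrt m$. Let $\tau$ range over the vectors in $\{\pm1\}^n$ with sum zero, and let $\tilde\tau$ consist of the first $m$ entries. The average of $\tilde\tau\tilde\tau^\top$ is $(n^2/m)C_*$. Also $(u_i^\top\tilde\tau)^2=n^2/m$, $\tilde\tau^\top C_*^{-1}\tilde\tau=n^2$ and $(u_i^\top g_i^*)^2=m$. So (6) holds with $\sigma=m$ when the $w_\tau$ are a suitable common multiple of the $\tilde\tau$.

*Lower bound.* Fix $U\ni p^*$ and $a>(\kappa+m-1)/\sigma$. Put $b=(1+\eta)/\kappa$, $c=ab$ and $c_1=c(1-K\eta)$. For all small $\eta$ there is $b_1\in(b,1)$ with
$$c_1\sigma>1+(m-1)b_1 . \tag{7}$$
Take $s_j=\sqrt{1-b_1}\,w_j^\top\theta$, so that $Z=(1-b_1)C_*$. Let $\Omega$ be a small ball around $(\nabla f_0)^{-1}(\tilde p^*)$. Then the requirements of Section 3.4 hold.

Suppose a map satisfies (i) and (ii) of Lemma 8. By (6), the functional
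$$Q_i(B)=u_i^\top Bu_i-\tfrac1m\operatorname{tr}(C_*^{-1}B)$$
vanishes on every $z_jz_j^\top$. So $\sum_{i\in S}p_iQ_i(B_i)=\sum_{i\in S}p_iQ_i(B_i^*)$. Bound the left side below using (i) and (1). Bound the right side above using $u_iu_i^\top\preceq C_*^{-1}$ and (ii). This gives
$$c_1\sum_{i\in S}p_i(u_i^\top g_i)^2-\frac{\operatorname{tr}(C_*^{-1}C)}m\ \le\ \Big(1-\frac1m\Big)\operatorname{tr}\big(C_*^{-1}(C-Z)\big).$$
Both sides are continuous in $\theta$ and do not involve the map. At the centre of $\Omega$ the inequality would imply $c_1\sigma-1\le(m-1)b_1$, contrary to (7). It therefore fails throughout $\Omega$ once $\Omega$ is small.

By Lemma 8, for large $\lambda$ every convexifying link on $U$ of the loss $b\,\ell^\lambda\in\mathcal L_\kappa$ has a point with $\beta\ge\kappa(1-\eta)/(1+\eta)$ and $\alpha<a$. Let $\eta\to0$ and then $a\downarrow(\kappa+m-1)/\sigma$. ∎

## Appendix B. Squared Loss

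**Proof (Proposition 7).** Identify $\mathbb R^m$ with $\mathbb R^n$ modulo constant vectors, via $u\mapsto(u,0)$. Let $\delta_i$ be the unit vectors of $\mathbb R^n$, and put $\bar u=u-(p^\top u)\mathbf 1$. Then $\bar u_i=-g_i^\top u$, and by (1) $\Gamma(u,w)$ is the class of $(B_i(u,w))_{i\in[n]}$.

For $\ell_i=|p-\delta_i|^2$ we have $\theta=2p$ modulo constants. Hence $1/(2\beta)$ is the largest eigenvalue of $\operatorname{diag}(p)-pp^\top$, and the kernel of $G-\beta C$ is the corresponding eigenspace. Consider the line $p=(t,s,\dots,s)$, with $s=(1-t)/m$. Its direction in $\theta$ is $v=\delta_1$. On this line the nonzero eigenvalues are $nts$, with eigenvector $v$ modulo constants, and $s$. So for $t>1/n$ the largest eigenvalue is simple, and
$$\beta=\frac{m}{2n\,t(1-t)} . \tag{8}$$
Let $\theta^\circ$ be the point with $t=3/4$. On a small ball around it, $\beta$ is smooth and the kernel of $G-\beta C$ is spanned by a smooth vector field $u$, normalized so that $u=v$ on the line.

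Suppose there are links with prices tending to $1$. Lemmas 2 and 9 give a $C^{1,1}$ map $\psi$ on the ball with $B_i\succeq\beta g_ig_i^\top$ almost everywhere. The positive semi-definite matrices $B_i-\beta g_ig_i^\top$ have weighted sum $G-\beta C$, so each of them annihilates $u$. Thus
$$\Gamma(u,\cdot)=\hat\Gamma(u,\cdot),\qquad\text{where }\hat\Gamma(x,y):=\beta\,\bar x\bar y$$
and the product is taken componentwise.

It follows that $\mathsf D(\mathsf D\psi\,u)=\mathsf D\psi\,A$, where $Ax=\hat\Gamma(u,x)+\partial_xu$ is smooth. So $\mathsf D\psi\,u$ is $C^{1,1}$. Put $w=\delta_2-\delta_3$. Symmetry of second derivatives gives, almost everywhere,
$$\Gamma(v,Aw)+\partial_v(Aw)=\Gamma(w,Av)+\partial_w(Av).$$
We have $\hat\Gamma(v,v)=\beta(1-2p_1)v$ throughout the ball. So at $\theta^\circ$ both $v$ and $Av$ are parallel to $u$. Since $\Gamma$ is bounded, letting $\theta\to\theta^\circ$ gives the same identity at $\theta^\circ$ with $\hat\Gamma$ in place of $\Gamma$. The terms containing derivatives of $u$ cancel, leaving
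$$(\partial_v\hat\Gamma)(v,w)+\hat\Gamma(v,\hat\Gamma(v,w))=(\partial_w\hat\Gamma)(v,v)+\hat\Gamma(w,\hat\Gamma(v,v)).$$
On the line, $\hat\Gamma(v,w)=-\beta t\,w$. The term $(\partial_w\hat\Gamma)(v,v)$ is parallel to $v$. Comparing coefficients of $w$ therefore gives
$$-\partial_v(\beta t)+\beta^2t^2=-\beta^2t(1-2t).$$
Since $\partial_vt=G(v,v)=\beta t(1-t)$, this reduces to $\partial_v\beta=0$ at $t=3/4$, which contradicts (8). ∎
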